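# A Sharp Logarithmic Bound on the Location of Lloyd–Max Thresholds for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

Last updated: January 2027

## Abstract

This note determines how far the optimal $k$-level scalar quantizer of a log-concave density $f$ can lie from the equal $f^{1/3}$-mass partition analyzed in [1]. Let $t_1<\dots<t_{k-1}$ be the optimal thresholds, and let $\Lambda$ be the distribution function of the density proportional to $f^{1/3}$. For every log-concave $f$ on $\mathbb R$ and every $k\ge2$, we prove

$$\max_i\,|k\Lambda(t_i)-i|\;\le\;1+\frac{\sqrt3}{72}\,\ln k .$$

The bound is sharp up to an additive constant. Thus the two partitions differ by less than two cells whenever $k\le10^{18}$, yet no bound independent of $k$ holds. A Baire-generic log-concave density attains the coefficient $\sqrt3/72$ along a subsequence. Under the boundary condition of [1] with exponent $\beta\le3$, the sharp coefficient is $\sqrt3\,\beta/(6(3+\beta)^2)$. For the Beta densities of TurboQuant [2] in dimension $d\ge3$, the partitions differ by less than one cell for every $k$. The proof turns the Lloyd–Max conditions into an exact differential equation for a bouncing ball.

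## 1 Background

Let $X$ have a log-concave density $f$ on $\mathbb R$. A $k$-level quantizer of minimum mean-squared error has centroids $c_1<\dots<c_k$ and thresholds $t_i$ satisfying the *Lloyd–Max conditions*

$$t_i=\frac{c_i+c_{i+1}}2,\qquad c_i=\mathbb E\,[X\mid t_{i-1}<X<t_i],\tag{1}$$

where $t_0,t_k$ are the possibly infinite ends of the support. For log-concave $f$, this system has exactly one solution, which is therefore the optimum [3, 4].

Put

$$C=\int f^{1/3},\qquad M=\max f,\qquad \lambda=\frac{f^{1/3}}{C},\qquad \Lambda(x)=\int_{-\infty}^x\lambda .$$

The *equal $f^{1/3}$-mass partition*, which goes back to Panter and Dite [5], has boundaries $b_i=\Lambda^{-1}(i/k)$. Baghal [1] bounds the optimal distortion at finite $k$ by using $b_i$ in place of $t_i$. We ask how far this substitution moves the thresholds. Must $t_i$, for example, lie in one of the two cells adjacent to $b_i$? Measured in cells, the **displacement** is

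$$\delta(f,k):=\max_{1\le i<k}|k\Lambda(t_i)-i|.\tag{2}$$

Each optimal cell contains one centroid, so the displacement also governs the empirical distribution of the codebook:

$$\frac{\delta(f,k)}k\;\le\;\sup_x\Big|\frac{\#\{i:c_i\le x\}}k-\Lambda(x)\Big|\;\le\;\frac{\delta(f,k)+1}k .\tag{3}$$

The closest earlier result is the point density theorem of Bucklew [6] (see also [7]), which gives $\delta(f,k)=o(k)$ for each fixed $f$. Delattre, Fort and Pagès [8] prove limit theorems for individual cells, and Fort and Pagès [9] give semi-closed forms for special laws such as the exponential. Roe [10] and Na and Neuhoff [11] develop approximations to optimal thresholds. We know of no earlier rate in (3) valid for all log-concave densities. Theorem 1 shows that the worst case over this class is $\frac{\sqrt3}{72}\frac{\ln k}{k}+O(1/k)$.

We also need a continuity property. The space $\mathcal L$ of log-concave densities is complete in the $L^1$ metric. If $f_n\to f$ in $\mathcal L$, then $\int e^{\varepsilon|x|}|f_n-f|\to0$ for some $\varepsilon>0$, and $f_n\to f$ almost everywhere [12]. By concavity of the logarithms, the convergence is locally uniform in the interior of the support. Hölder's inequality gives $f_n^{1/3}\to f^{1/3}$ in $L^1$. The laws converge together with their second moments, so the optimal centroids converge to the unique optimal centroids of $f$ [13]. Hence $t_i$, $f(t_i)$, $\Lambda(t_i)$ and $\delta(f,k)$ are continuous on $\mathcal L$.

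## 2 A Sharp Bound on the Displacement

**Theorem 1.** *(a) For every log-concave density $f$ and every $k\ge2$,*

$$\delta(f,k)\le1+\frac{\sqrt3}{72}\ln k.\tag{4}$$

*(b) There is an absolute constant $K$ such that, for every $k\ge2$, some compactly supported log-concave density has $\delta(f,k)\ge\frac{\sqrt3}{72}\ln k-K$.*

*(c) For all $f$ in a dense $G_\delta$ subset of $\mathcal L$, $\ \limsup_{k\to\infty}\delta(f,k)/\ln k=\sqrt3/72$.*

The boundary condition of [1] lowers the coefficient exactly when $\beta<3$.

**Theorem 2.** *Let $f$ be a log-concave density with support $[a,b]$ and a mode $x_*$. Suppose that, for some $\ell>0$ and $0\le\beta\le3$,*

$$f(x)\ge\ell(x-a)^\beta\ \text{ on }[a,x_*],\qquad f(x)\ge\ell(b-x)^\beta\ \text{ on }[x_*,b].\tag{5}$$

*Then, for all $k\ge2$,*

$$\delta(f,k)\le\frac{\sqrt3\,\beta}{6(3+\beta)^2}\ln k+K(\beta,\ell,M).$$

*For each $\beta\in(0,3]$, this is attained up to $O(1)$ by uniformly bounded log-concave densities $f_k$ on $[0,1]$ that satisfy (5) with a common $\ell$.*

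The examples for $\beta=3$ also satisfy (5) for every larger $\beta$, so the sharp coefficient remains $\sqrt3/72$ there.

Throughout, $\eta:=\sqrt3/18<0.0963$. Both upper bounds come from one estimate.

**Proposition 1.** *Let $f$ be log-concave, $k\ge2$ and $0\le\alpha\le\frac12$. Then $\frac1{3k}\le\Lambda(t_i)\le1-\frac1{3k}$ for $1\le i<k$, and*

$$\delta(f,k)\le1+\eta\Big(\alpha^2\ln k+\frac{1-2\alpha}3\,\ln\frac{M}{\min_{1\le i<k}f(t_i)}\Big).\tag{6}$$

Convolution with a Gaussian preserves log-concavity and does not increase $M$. By continuity, we may therefore assume that $f$ is smooth in the interior of its support and has a mode $x_*$ there. The argument has three steps.

**Step 1: Rewrite (1) as a differential equation.** Take $\tau=\Lambda(x)\in(0,1)$ as the variable, and let primes denote $d/d\tau=\lambda^{-1}d/dx$. Then $\lambda'=\frac{d}{dx}\ln\lambda$ is nonincreasing, so $\lambda$ is a positive concave function of $\tau$ (compare [14]). Set

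$$\sigma=\lambda'/\lambda,\qquad\kappa=-\lambda''/\lambda\ge0,\qquad q=\sigma^2-\sigma'=2\sigma^2+\kappa .$$

Concavity and positivity give

$$-\sigma'=\sigma^2+\kappa,\qquad0\le q\le2|\sigma'|,\qquad-\frac1{1-\tau}\le\sigma\le\frac1\tau.\tag{7}$$

Write $\tau_i=\Lambda(t_i)$ and $m_i=\tau_i-\tau_{i-1}$, and put $v_i=(c_{i+1}-c_i)\lambda(t_i)$. On the $i$th cell define

$$z=\frac1{\lambda(x)}\int_{t_{i-1}}^x(c_i-y)\,\lambda(y)^3\,dy .$$

By the centroid condition, $z$ is positive inside each cell and vanishes at the thresholds. It also tends to $0$ at both ends of the support. Indeed, near the left end $\lambda$ is nondecreasing, so $z\le\int_{t_0}^x|c_1-y|\lambda(y)^2dy$; the right end is symmetric.

Differentiating gives $z'+\sigma z=(c_i-x)\lambda$. Differentiating again, and using the midpoint condition at the thresholds,

$$z''=-1+qz\ \text{ inside cells},\qquad z'(\tau_i\pm)=\pm\frac{v_i}2.\tag{8}$$

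Thus $z$ is the height of a ball under unit gravity and an upward force $qz$, and the $\tau_i$ are the times of its elastic bounces. When $q=0$, the bounces are equally spaced. In general, $z''\ge-1$ gives $z(\tau_i\pm u)\ge u(v_i-u)/2$ on the two adjacent cells, so

$$v_i\le\min(m_i,m_{i+1}).\tag{9}$$

We pass to frequency and phase variables, in the manner of Prüfer [15]. On the $i$th cell let

$$\omega=\frac1{2\sqrt{z'^2+2z}},\qquad s=\frac12-\omega z'\in[0,1],\qquad\theta=i-1+s .$$

Both $\omega$ and $\theta$ are continuous on $(0,1)$, with $\omega(\tau_i)=1/v_i$ and $\theta(\tau_i)=i$. Put

$$h(s)=s(1-s)(2s-1),\qquad P(s)=s^2(1-s)^2 .$$

Then $P\le\frac1{16}$ and $|h|\le\eta$, with $h(s_\pm)=\pm\eta$ at $s_\pm=\frac12\pm\frac{\sqrt3}6$. Since $z=s(1-s)/(2\omega^2)$ and $z'=(1-2s)/(2\omega)$, equation (8) yields

$$\omega'=qh,\qquad\theta'=\omega-\frac{2qP}\omega,\qquad\Big(\frac P{\omega^4}\Big)'=(4z^2)'=-\frac{2h}{\omega^3}.\tag{10}$$

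In particular,

$$|\omega'|\le2\eta|\sigma'|,\qquad2qP\le\tfrac14|\sigma'|.\tag{11}$$

Finally, define $E=\tau\omega-\theta$ and its mirror image $\bar E=(1-\tau)\omega-(k-\theta)$. By (10),

$$E'=q\Big(\tau h+\frac{2P}\omega\Big),\qquad\bar E'=q\Big((1-\tau)h-\frac{2P}\omega\Big).\tag{12}$$

**Step 2: Control the frequency and the end cells.** Let $\tau_*=\Lambda(x_*)$, so that $\sigma(\tau_*)=0$. Put $L=\min(\tau_1,\tau_*)$ and $R=\max(\tau_{k-1},\tau_*)$.

**Lemma 1.** *On $[L,R]$ we have $|\sigma|\le\frac23\omega$ and $\max\omega\le1.3\min\omega$. Moreover, for $\tau\in[L,R]$,*

$$\Big|\int_\tau^{\tau_*}\frac{|\sigma'|}\omega\Big|\le1.15\,\frac{|\sigma(\tau)|}{\omega(\tau)}\le0.77.\tag{13}$$

*Proof.* Let $\nu=\frac d{dx}\ln f(t_1)$. Then $\sigma(\tau_1)/\omega(\tau_1)=\frac23\nu(t_1-c_1)$. If $\nu>0$, the conditional density of $t_1-X$ given $X<t_1$ has a nonincreasing ratio to $e^{-\nu y}$. Its mean $t_1-c_1$ is therefore at most $1/\nu$. So $\sigma\le\frac23\omega$ at $\tau_1$, whatever the sign of $\nu$.

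By (11), $\sigma-\frac23\omega$ is nonincreasing, so this inequality persists to the right of $\tau_1$. If $L<\tau_1$, it holds on $[L,\tau_1]$ because $\sigma\le0$ there. Reflection gives $-\sigma\le\frac23\omega$.

Between $\tau$ and $\tau_*$, (11) shows that $\omega$ differs from $\omega(\tau)$ by at most $2\eta|\sigma(\tau)|\le0.13\,\omega(\tau)$. The remaining claims follow from $1/0.87<1.15$ and $1.13/0.87<1.3$. □

**Lemma 2.** *Both $E(L)$ and $\bar E(R)$ lie in $[0,\frac{\sqrt5-1}2]\subset[0,0.619]$.*

*Proof.* By reflection it suffices to treat $E(L)$. First suppose $L=\tau_1$. Then $E(L)=\tau_1/v_1-1$, which is nonnegative by (9).

The function $g(y)=f(t_1-y)/f(t_1)$ is log-concave and nonincreasing on $[0,\infty)$. Let $S=\int g$. Since $g\le1$, we have $\int yg\ge S^2/2$. Since $g$ crosses $e^{-y/S}$ at most once, from above, we have $\int yg\le S^2$. Hence $\int yg=(S^2+B^2)/2$ for some $B\in[0,S]$, and

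$$\frac{\tau_1}{v_1}=\frac{S}{S^2+B^2}\int g^{1/3}.$$

If $B=0$, then $g$ is an indicator and this ratio is $1$. Otherwise let $g_0(y)=\min(1,e^{-(y-S+B)/B})$. It has the same mass and first moment as $g$, and $\{g>g_0\}$ is an interval. Under these conditions the Karlin–Novikoff criterion [16], also used in [1], gives $\int\psi g\le\int\psi g_0$ for convex $\psi$. Taking $\psi=g_0^{-2/3}$ and using concavity of the cube root,

$$\int g^{1/3}\le\int g_0^{1/3}+\frac13\int g_0^{-2/3}(g-g_0)\le S+2B .$$

Therefore $\tau_1/v_1\le S(S+2B)/(S^2+B^2)\le(1+\sqrt5)/2$.

Now suppose $L=\tau_*<\tau_1$. To the right of $x_*$, replace $\lambda$ by the constant $\lambda(x_*)$, keeping $c_1$ and without renormalizing. The function $z$ continues in a $C^1$ way with $q=0$. It returns to zero at some time $\tilde\tau$, with slope $-\tilde v/2$, say. By (12), $E$ is constant along this continuation, so $E(L)=\tilde\tau/\tilde v-1$. The modified first cell has centroid $c_1$ and a nondecreasing log-concave density. The previous case, which used only the first cell, applies to it. □

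By (10), (11) and the two lemmas,

$$L\omega(L)+\int_L^R\omega+(1-R)\omega(R)=k+E(L)+\bar E(R)+\int_L^R\frac{2qP}\omega\le k+1.238+0.385\le2k.$$

The left side is a weighted average of values of $\omega$ on $[L,R]$. Lemma 1 therefore gives $\omega\le3k$ on that interval, and (9) gives

$$\tau_1\ge\frac1{3k},\qquad1-\tau_{k-1}\ge\frac1{3k}.\tag{14}$$

**Step 3: Estimate an exact formula for the displacement.** Fix $1\le i<k$, and put $p=\tau_i$ and $G(\tau)=\min\{(1-p)\tau,\ p(1-\tau)\}$. The definitions give $kp-i=(1-p)E(p)-p\bar E(p)$. By (12),

$$kp-i=(1-p)E(L)-p\bar E(R)+\int_L^Rq\Big(Gh+\frac{2G'P}\omega\Big).$$

Substitute $q=2\sigma^2+\kappa$. The last identity in (10) lets us integrate one term by parts:

$$\int_L^R2\sigma^2Gh=\int_L^R\frac P{\omega^4}\,(G\sigma^2\omega^3)' .$$

There are no boundary terms, since $\sigma P=0$ at $L$ and $R$. With $W=2|\sigma'|-3\sigma\omega'/\omega$, we obtain

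$$kp-i=(1-p)E(L)-p\bar E(R)+\underbrace{\int_L^R\frac P\omega\big[G'(5\sigma^2+2\kappa)-G\sigma W\big]}_{I_1}+\underbrace{\int_L^RG\kappa h}_{I_2}.\tag{15}$$

Consider $I_1$. Lemma 1 and (11) give $0\le W\le2.4|\sigma'|$, and (7) gives $-G\sigma\le p$. Also $G'=1-p$ to the left of $p$, and $G'<0$ to the right. If $p>\tau_*$, then $|\sigma(p)|/\omega(p)\le p/(1-p)$ by (7) and (9). In all cases, (13) now yields

$$I_1\le\frac1{16}\Big[5(1-p)\Big(0.77+\frac{1.15\,p}{1-p}\Big)+2.4\cdot0.77\,p\Big]\le0.241(1-p)+0.475\,p .$$

By Lemma 2, the first three terms of (15) total at most $0.86$.

For $I_2$, use $h\le\eta$ and $\kappa=-\sigma'-\sigma^2\ge0$, and integrate by parts. By (7), $(G\sigma)(L)\le1-p$ and $-(G\sigma)(R)\le p$. Hence

$$I_2\le\eta\Big(1+\int_L^R(G'\sigma-G\sigma^2)\Big).$$

The integrand is nonpositive on $[L,R]\setminus[\tau_1,\tau_{k-1}]$. On $[\tau_1,p]$ we complete a square, as in the proof of Hardy's inequality. From $(\tau\sigma-\alpha)^2\ge0$,

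$$G'\sigma-G\sigma^2=(1-p)(\sigma-\tau\sigma^2)\le(1-p)\Big(\frac{\alpha^2}\tau+(1-2\alpha)\sigma\Big).$$

Since $\sigma=\frac13(\ln f)'$, (14) bounds the integral over $[\tau_1,p]$ by $(1-p)A$, where

$$A=\alpha^2\ln(3k)+\frac{1-2\alpha}3\ln\frac M{\min_{1\le j<k}f(t_j)} .$$

Symmetrically, the integral over $[p,\tau_{k-1}]$ is at most $pA$. Thus $kp-i\le0.86+\eta(1+A)$, and reflecting $f$ gives the same bound for $i-kp$. As $0.86+\eta(1+\frac14\ln3)<1$, Proposition 1 follows. □

Formula (15) also indicates how to make the displacement large: place the curvature $\kappa$ where $h$ is extremal in every cell. Such phase-locked perturbations are familiar for Schrödinger operators since von Neumann and Wigner [17]. We carry out the construction directly in the variable $x$, with $\lambda$ unnormalized.

**Lemma 3.** *Fix $0<\alpha\le\frac12$ and a sign $\pm$, and let $\gamma=\eta\alpha(1-\alpha)$. There are consecutive cells $[x_{j-1},x_j]$, $j\ge j_0$, and an increasing log-concave function $\lambda$ on their union with the following properties. If $c_j$ is the centroid of cell $j$ under $\lambda^3$, then $x_j=(c_j+c_{j+1})/2$. If $v_j=2(x_j-c_j)\lambda(x_j)$ and $J=j_0+n-1$, then*

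$$\frac1{v_J}\int_{x_{j_0-1}}^{x_J}\lambda\,dx=n\pm\gamma\ln n+O(1).\tag{16}$$

*Cell $j$ has width $\Delta_j\asymp j^{-\alpha}$. On it, $\lambda\asymp j^\alpha$ and the slopes of $\ln\lambda$ are $\asymp1/(j\Delta_j)$. All implied constants depend only on $\alpha$.*

*Proof.* For $s\in[0,1]$ define

$$\phi_j(s)=\varepsilon_js-\rho_j(s-s_\pm)_+,\qquad\varepsilon_j=\frac\alpha j,\qquad\rho_j=\frac{\alpha(1-\alpha)}{j^2}-\frac1{j^{5/2}} .$$

Take $j_0$ so large that $0<\rho_j<\varepsilon_j/2$ for $j\ge j_0$. Let $\mu_j$ be the mean of the density proportional to $e^{3\phi_j}$ on $[0,1]$, and put $r=1-s_\pm$. Taylor expansion gives

$$\mu_j=\frac12+\frac{\varepsilon_j}4-\frac{\rho_j}4(3r^2-2r^3)+O(j^{-3}).\tag{17}$$

There is no $\varepsilon_j^2$ term, because $\mu_j-\frac12$ is odd in $\varepsilon_j$ when $\rho_j=0$.

Start from $\Delta_{j_0}=\lambda(x_{j_0-1})=1$, and set

$$\lambda(x_{j-1}+s\Delta_j)=\lambda(x_{j-1})e^{\phi_j(s)},\qquad\mu_{j+1}\Delta_{j+1}=(1-\mu_j)\Delta_j .$$

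The second equation is the midpoint condition. The function $\ln\lambda$ is increasing and concave on each cell. At $x_j$, the drop in its slope has the sign of

$$(\varepsilon_j-\rho_j)(1-\mu_j)-\varepsilon_{j+1}\mu_{j+1}=\tfrac12(\varepsilon_j-\varepsilon_{j+1}-\varepsilon_j^2-\rho_j)+O(j^{-3})=\tfrac12j^{-5/2}+O(j^{-3}).$$

This is positive for large $j_0$, so $\lambda$ is log-concave.

Next, (17) gives

$$\ln\frac{v_j}{v_{j-1}}=\ln\frac{1-\mu_j}{\mu_j}+\phi_j(1)=\rho_j(3r^2-2r^3-r)+O(j^{-3})=\mp\frac\gamma{j^2}+O(j^{-5/2}),$$

since $3r^2-2r^3-r=h(r)=\mp\eta$. Hence $v_j=v_\infty(1\pm\gamma/j+O(j^{-3/2}))$ for some $v_\infty>0$.

Both $v_j$ and $\int_{x_{j-1}}^{x_j}\lambda$ equal $\Delta_j\lambda(x_j)(1-\varepsilon_j/2+O(j^{-2}))$. The cell masses therefore have the same expansion as $v_j$, and summing proves (16). Finally, $\ln\lambda(x_j)=\alpha\ln j+O(1)$ and $\Delta_j\lambda(x_j)\asymp1$, which give the stated orders. □

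Call the first $n$ cells a *$\pm$ chain of length $n$*. Rescaling $x$ or $\lambda$ changes neither the midpoint conditions nor the ratio in (16).

*Proof of Theorem 1.* Part (a) is Proposition 1 with $\alpha=\frac12$.

(b) Take a $+$ chain of length $n=\lfloor k/2\rfloor$ and the mirror image of a $-$ chain of length $k-n$. Join them at their high ends. Rescale the second chain so that $\lambda$ is continuous and the junction is the midpoint of the two adjacent centroids. The density $f_k\propto\lambda^3$ is log-concave, and its $k$ cells satisfy (1). By uniqueness, they form the optimal quantizer. The two chains have the same value of $v$ at the junction $t_n$, so (16) gives

$$k\Lambda(t_n)=k\,\frac{n+\gamma\ln k+O(1)}{k+O(1)}=n+\gamma\ln k+O(1).\tag{18}$$

For $\alpha=\frac12$ we have $\gamma=\sqrt3/72$.

(c) Keep $\alpha=\frac12$. For $m\ge2$, the set

$$U_m=\{f\in\mathcal L:\ \delta(f,k)>(\gamma-1/m)\ln k\text{ for some }k\ge m\}$$

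is open. By (a) and Baire's theorem, it suffices to show that it is dense. After convolution and truncation, we need only approximate a density $f$ that is smooth and positive on a compact support $[a,b]$.

Consider the optimal $n$-level quantizer of this $f$, and put $v_0=2(c_1-a)\lambda(a)$. Here $q$ is bounded, and (10) holds up to both endpoints, with $\theta(0)=0$, $\theta(1)=n$ and $\omega(0)=1/v_0$. The first equation of (10) gives $\omega=1/v_0+O(1)$ uniformly. The second gives $\int_0^1\omega\ge n$, so $\omega\ge n-O(1)$ and $\theta'=\omega+O(1)$ for large $n$. Integrating, $1/v_0=n+O(1)$.

Attach a $+$ chain of length $N=\lfloor n/\ln n\rfloor$ to the left of $a$, rescaled so that $\lambda$ is continuous and the midpoint condition holds at $a$. Its last cell has width $\asymp1/n$. The left slope of $\ln\lambda$ at $a$ is therefore $\asymp n/N\to\infty$, and the extension is log-concave for large $n$.

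The added $\lambda$-mass is $O(N/n)$, and $\lambda\le\lambda(a)$ on the chain. So the normalized extended densities converge to $f$ in $L^1$. Their $k=n+N$ cells satisfy (1) and hence are optimal. For the extension,

$$k\Lambda(t_N)=k\,\frac{N+\gamma\ln N+O(1)}{k+\gamma\ln N+O(1)}=N+\gamma\ln N+O(1),$$

because $N\ln N=O(k)$. Since $\ln N\sim\ln k$, the extension belongs to $U_m$ for large $n$. □

*Proof of Theorem 2.* Let $\alpha=\beta/(3+\beta)\le\frac12$. If a threshold $t$ satisfies $t\le x_*$, Proposition 1 gives

$$\frac C{3k}\le\int_a^tf^{1/3}\le(t-a)f(t)^{1/3}.$$

With (5), this yields $f(t)^{1+\beta/3}\ge\ell\,(C/(3k))^\beta$. The case $t>x_*$ is symmetric. Since $C\ge M^{-2/3}$, every threshold has $f(t)\ge c\,k^{-3\alpha}$ with $c=c(\beta,\ell,M)>0$. Substituting into (6) gives the upper bound, with coefficient

$$\eta\big(\alpha^2+(1-2\alpha)\alpha\big)=\eta\alpha(1-\alpha)=\frac{\sqrt3\,\beta}{6(3+\beta)^2}.$$

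For $\beta>0$, the densities $f_k$ in (18), built with this $\alpha$, attain that coefficient. Rescale their supports to $[0,1]$. By Lemma 3, cell $j$ of either chain lies within $O((j/k)^{1-\alpha})$ of the corresponding endpoint, and $f_k\asymp(j/k)^{3\alpha}$ on it. As $3\alpha=\beta(1-\alpha)$, the $f_k$ are uniformly bounded and satisfy (5) with a common $\ell$. □

## 3 Application to Beta density

The logarithmic growth above comes from curvature that oscillates in step with the cells. A monotonicity condition rules it out.

**Theorem 3.** *Let $f$ be even, log-concave and smooth in the interior of its support. Suppose that $\frac{d^2}{dx^2}f^{-2/3}$ is nondecreasing in $|x|$ there. Then, for all $k\ge2$ and $1\le i\le k/2$,*

$$0\le k\Lambda(t_i)-i\le0.91,\qquad\text{and in particular}\qquad b_i\le t_i<b_{i+1}.$$

*Proof.* We use Steps 1 and 2 with $\tau_*=\frac12$. The optimal quantizer is symmetric by uniqueness, so $L=\tau_1$. Since $q=\lambda(1/\lambda)''=\frac12\frac{d^2}{dx^2}\lambda^{-2}$, the function $q$ is nondecreasing in $|\tau-\frac12|$.

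For $i\le k/2$ and $0\le u<\min(m_i,m_{i+1})$, set $z_\pm(u)=z(\tau_i\pm u)$ and $q_\pm(u)=q(\tau_i\pm u)$. Then $q_-\ge q_+\ge0$. By (8), the difference $w=z_--z_+$ satisfies $w''\ge q_-w$ and $w(0)=w'(0)=0$, so $w\ge0$. Thus $z_-$ cannot return to zero before $z_+$, which means $m_i\ge m_{i+1}$. The cell masses are symmetric and nonincreasing toward the center. Hence $D_i:=k\tau_i-i\ge0$ for $i\le k/2$.

Since $D_{k-i}=-D_i$, the maximum of $D_0,\dots,D_k$ is attained at some $1\le i\le k/2$. There $m_{i+1}\le1/k$, so (9) gives $\omega(\tau_i)\ge k$ and $D_i\le E(\tau_i)$.

On each cell $j$ with $2\le j\le i$, the increment of $\omega^{-2}$ is $4\int q\,(z^2)'=-4\int q'z^2\ge0$. So $\int\omega'\le0$ over that cell. Subtract the cell's midpoint from $\tau$, and use (11) and $m_j\le m_1=\tau_1$:

$$\int_{\tau_{j-1}}^{\tau_j}\tau\omega'\le\frac{m_j}2\int_{\tau_{j-1}}^{\tau_j}|\omega'|\le\eta\,\tau_1\int_{\tau_{j-1}}^{\tau_j}|\sigma'| .$$

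These terms sum to at most $\eta\tau_1\sigma(\tau_1)\le\eta$. By (11)–(13) and Lemma 2,

$$E(\tau_i)=E(\tau_1)+\int_{\tau_1}^{\tau_i}\Big(\tau\omega'+\frac{2qP}\omega\Big)\le0.619+\eta+\frac{0.77}4<0.91.\qquad\square$$

For $d\ge3$, the coordinate density in TurboQuant [2] is proportional to $(1-x^2)^{(d-3)/2}$ on $[-1,1]$. Here $f^{-2/3}\propto(1-x^2)^{-(d-3)/3}$ is a power series in $x^2$ with nonnegative coefficients, so Theorem 3 applies. Let $Q_d$ be the quantile function of the $\mathrm{Beta}\big(\frac{d+3}6,\frac{d+3}6\big)$ law on $[0,1]$. For every $d\ge3$, $k\ge2$ and $1\le i\le k/2$, the optimal thresholds satisfy

$$2\,Q_d\Big(\frac ik\Big)-1\;\le\;t_i\;\le\;2\,Q_d\Big(\frac{i+0.91}k\Big)-1,\qquad t_{k-i}=-t_i .$$

The theorem also covers the standard Gaussian, with $\sqrt3\,\Phi^{-1}$ in place of $2Q_d-1$, where $\Phi$ is the standard normal distribution function.
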